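\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\newcommand{\E}{{\mathbf E}}
\newcommand{\PM}{{\mathbf P}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[A converse for truncated variation]{A converse to the moment bounds for truncated variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60G17, 60E15, 60G18}
\keywords{truncated variation, increment conditions, heavy tails, convex order}

\begin{abstract}
Let $0<q<1$ and let $\xi\ge0$ be an integrable random variable. We consider c\`adl\`ag processes on $[0,1]$ whose absolute increments, divided by $|t-s|^q$, are dominated by $\xi$ in the increasing convex order. If $\xi$ lies in the Lorentz space $L^{1/q,1}$, we bound the normalized truncated variation $c^{1/q-1}TV^c$ in the same order by an explicit variable. Our main result is a converse. If a c\`adl\`ag process $Z$ obeys these bounds for each $c$ separately, with a smaller constant depending on $q$, then some continuous process $X$ of the class has $TV^c(X)=2TV^c(Z)$ for all $c>0$ at once. If $\xi\notin L^{1/q,1}$, this holds for every $Z$. We deduce the necessary and sufficient form of the tail condition in a moment bound of Bednorz and \L ochowski.
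\end{abstract}

\maketitle

\section{Introduction}

Consider a real process $X(t)$, $t\in[0,1]$, with c\`adl\`ag paths. Its truncated variation at the level $c>0$,
$$
TV^c(X)=\sup_n\ \sup_{0\le t_0<\dots<t_n\le1}\ \sum_{i=1}^n\big(|X(t_i)-X(t_{i-1})|-c\big)_+,
$$
is finite for every path, and its growth as $c\downarrow0$ measures the roughness of the path. For a continuous semimartingale $c\,TV^c$ tends to the quadratic variation \cite{LM}. For a fractional Brownian motion with Hurst index $H$ the growth is of order $c^{1-1/H}$ \cite{Pi,DLMP}.

Bednorz and \L ochowski \cite{BL1} proved that $c^{1/q-1}TV^c(X)$ has stretched exponential tails when the increments are of size $|t-s|^q$ in an exponential Orlicz norm; see \cite{BW} for related results on $\Phi$-variation. In \cite{BL2} they turned to heavy tails. There the $k$-th moment of $TV^c(X)$ is estimated through the $k$-th moments of the increments and of the truncated increments $(|X(t)-X(s)|-d)_+$. Both papers give upper bounds for one level $c$ at a time. Converse results are classical for the boundedness of processes under increment conditions \cite{Ta,Be}, but we know of none in the literature for the truncated variation.

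In this paper we ask what such hypotheses imply about the law of the whole random function $c\mapsto TV^c(X)$. We assume that the normalized increments are dominated by a variable $\xi$ in the increasing convex order. For $\xi\in L^{1/q,1}$, Theorem \ref{upper} dominates each $c^{1/q-1}TV^c(X)$ by a multiple of an explicit variable $\zeta$. The main result, Theorem \ref{converse}, says that up to constants depending on $q$ there is no other restriction. Any truncated variation which satisfies these bounds with a small constant is reproduced, after doubling, by a continuous process of the class. The dependence between the levels may be arbitrary. For integrable $\xi\notin L^{1/q,1}$ no bound is required at all.

We then show that a single self-similar process with stationary increments attains the bound of Theorem \ref{upper} as $c\downarrow0$, up to a universal factor in $\xi$ (Theorem \ref{selfsim}). We find the exact condition under which the moment bound of \cite{BL2} holds (Theorem \ref{criterion}). It takes different forms for $k=1$ and $k>1$, and it shows that for some parameters the condition printed in \cite{BL2} is too weak. Finally, the freedom to choose the dependence between levels yields a test for the almost sure growth of $TV^c$ (Corollary \ref{test}).

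The upper bound refines the chaining with truncated steps of \cite{BL1,BL2}. The converse uses lacunary sums and random translations, which are standard sources of examples, and the tree of a path, which Picard \cite{Pi} related to its variation. The new ingredient is a family of spikes, adapted to the law of $\xi$, whose number can be prescribed freely at all scales together.

\section{The increments control}

Throughout, $0<q<1$ and $\beta=1/q$. For a random variable $Y\ge0$ and $0<u\le1$ let $Y^*(u)=\inf\{x\ge0:\PM(Y>x)\le u\}$ and
$$
I_u(Y)=\int_0^uY^*(v)\,dv=\int_0^\infty\min\{u,\PM(Y>x)\}\,dx
=\sup_{0\le\chi\le1,\ \E\chi\le u}\E\, Y\chi .
$$
By the last formula $I_u$ is subadditive, also for series and integrals. We write $Y\preceq Y'$ if $\E(Y-x)_+\le\E(Y'-x)_+$ for all $x\ge0$. This is equivalent to $I_u(Y)\le I_u(Y')$ for all $u$, and to $\E\Phi(Y)\le\E\Phi(Y')$ for all nondecreasing convex $\Phi$ \cite[Section 4.A]{SS}.

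Fix an integrable $\xi\ge0$ which is not a.s.\ zero. Let $\CC(\xi)$ be the class of c\`adl\`ag processes such that
\begin{equation}\label{class}
|X(t)-X(s)|\preceq|t-s|^q\,\xi\qquad\text{for all }s,t\in[0,1].
\end{equation}
As in \cite{BL2}, this is a bound on the moments of truncated increments. Put
\begin{gather*}
G(x)=\PM(\xi>x),\qquad G_u(x)=\min\{u,G(x)\},\\
A(u)=\int_0^\infty G_u(x)^q\,dx=q\int_0^uv^{q-1}\xi^*(v)\,dv .
\end{gather*}
The condition $A(1)<\infty$ means that $\xi\in L^{1/q,1}$. When it holds we define
$$
\bar\xi(u)=u^{-q}A(u)=q\int_0^1v^{q-1}\xi^*(uv)\,dv,\qquad
\zeta(u)=\xi^*(u)\,\bar\xi(u)^{\beta-1},
$$
and regard them as random variables on $(0,1]$ with Lebesgue measure. Both are nonincreasing and $\bar\xi\ge\xi^*$. Since $\zeta=(A^\beta)'$ a.e.,
\begin{equation}\label{zeta}
I_u(\zeta)=A(u)^\beta=u\,\bar\xi(u)^\beta .
\end{equation}
Multiplying $\xi$ by $b$ multiplies $\zeta$ by $b^\beta$. For example, if $G(x)=x^{-\gamma}$ for $x\ge1$ with $\gamma>\beta$, then $\zeta$ has the law of a multiple of $\xi^\beta$. If $G(x)$ is of order $x^{-\beta}\log^{-\gamma}x$, then $A(1)<\infty$ exactly when $\gamma>\beta$, and $\zeta(u)$ is of order $\xi^*(u)^\beta\log^{\beta-1}(1/u)$ for small $u$.

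We write $TV^0$ for the total variation. Directly from the definition, $TV^c(f)=0$ when the oscillation of $f$ is at most $c$, and for a pointwise convergent series
\begin{equation}\label{sub}
TV^{c}\Big(\sum_nf_n\Big)\le\sum_nTV^{c_n}(f_n)\qquad\text{if }c_n\ge0,\ \sum_nc_n\le c .
\end{equation}

\begin{theo}\label{upper}
Suppose that $A(1)<\infty$ and $X\in\CC(\xi)$. Then for every $c>0$
$$
c^{\beta-1}TV^c(X)\preceq16^\beta\zeta .
$$
\end{theo}

\begin{proof}
Let $r=\lceil2^{1/\min\{q,1-q\}}\rceil$, so that $r^q\ge2$ and $r^{1-q}\ge2$. Let $(a,b)=(r,1)$ if $q\le1/2$ and $(a,b)=(1,r)$ otherwise. In both cases $ab^{\beta-1}\le4^\beta$.

Put $\pi_n(t)=r^{-n}\lceil r^nt\rceil$, $D_0=X\circ\pi_0-X(0)$ and $D_n=X\circ\pi_n-X\circ\pi_{n-1}$. By right continuity $X-X(0)=\sum_{n\ge0}D_n$. We can write
$$
D_n=\sum_{i=1}^{r^n}\Delta_i\one_{B_i},
$$
where the $B_i$ are intervals covering each point at most $b$ times, and each $\pm\Delta_i$ is an increment of $X$ over a fixed interval of length at most $ar^{-n}$. Indeed, for $q\le1/2$ take the values of $D_n$ on the cells $((i-1)r^{-n},ir^{-n}]$. For $q>1/2$ split these values into increments over single cells.

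Let $x\ge0$ and clip each $\Delta_i$ at $\pm a^qr^{-nq}x$. The clipped sum has oscillation at most $\tau_n(x)=2ba^qr^{-nq}x$. The remainder has total variation at most $2\sum_i(|\Delta_i|-a^qr^{-nq}x)_+$. Hence by (\ref{class}) and (\ref{sub})
$$
I_u\big(TV^{\tau_n(x)}(D_n)\big)\le2a^qr^{n(1-q)}I_u\big((\xi-x)_+\big)
=2a^qr^{n(1-q)}\int_x^\infty G_u(y)\,dy .
$$
Fix $u$ and $\lambda>0$, and let $x_n=\inf\{x\ge0:G_u(x)\le\lambda r^{-n}\}$. Thus $x<x_n$ if and only if $r^{-n}<G_u(x)/\lambda$. Summing geometric series under the integrals we get
\begin{align*}
\sum_n\tau_n(x_n)&=2ba^q\int_0^\infty\sum_{n:\,x<x_n}r^{-nq}\,dx\le4ba^q\lambda^{-q}A(u),\\
\sum_nI_u\big(TV^{\tau_n(x_n)}(D_n)\big)
&\le2a^q\int_0^\infty G_u(x)\sum_{n:\,x\ge x_n}r^{n(1-q)}\,dx\le4a^q\lambda^{1-q}A(u).
\end{align*}
Choose $\lambda$ so that the first bound equals $c$. Then (\ref{sub}) gives
$$
I_u(TV^c(X))\le4^\beta ab^{\beta-1}c^{1-\beta}A(u)^\beta,
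$$
and it remains to use (\ref{zeta}).
\end{proof}

\section{The converse theorem}

We first note which functions of $c$ can occur. For a c\`adl\`ag path $Z$ we have $TV^c(Z)=\sup_{n\ge0}(s_n-nc)$, where $s_n$ is the supremum of the sums of absolute increments over $n$ nonoverlapping intervals. Since $s_n-nc\le TV^{c/2}(Z)-nc/2$, only finitely many $n$ matter when $c$ stays away from zero. So $c\mapsto TV^c(Z)$ is convex, piecewise linear with integer slopes, and zero for large $c$. It therefore has the form
\begin{equation}\label{V}
V(c)=\sum_{n\ge1}(\ell_n-c)_+,\qquad\infty>\ell_1\ge\ell_2\ge\dots,\quad\ell_n\to0 .
\end{equation}
By an \emph{excursion} we mean a continuous function $F\ge0$ on $[0,1]$ with $F(0)=F(1)=0$. Let $R$ be the least integer with $R\ge5$ and $R^{\beta-1}\ge18$, and put $\eps_q=(2^{14}R)^{-\beta}$.

\begin{theo}\label{converse}
Let $V$ be a random function of the form (\ref{V}). Suppose that either $A(1)=\infty$, or $A(1)<\infty$ and
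\begin{equation}\label{hyp}
c^{\beta-1}V(c)\preceq\eps_q\,\zeta\qquad\text{for each }c>0 .
\end{equation}
Then, after adjoining an independent uniform variable, there is a process $X\in\CC(\xi)$ whose paths are excursions and such that almost surely
$$
TV^c(X)=2V(c)\qquad\text{for all }c>0 .
$$
\end{theo}

One may take $V(c)=TV^c(Z)$ for a c\`adl\`ag process $Z$. The factor $2$ appears because each peak is both climbed and descended. By Lemma \ref{prune} below, the truncated variation of every excursion is twice a function of the form (\ref{V}). Hence for random excursions Theorems \ref{upper} and \ref{converse} characterize the possible laws of $(TV^c)_{c>0}$, up to the constant in (\ref{hyp}).

To prove the theorem we build a sum of periodic functions with more peaks than needed (Lemmas \ref{layers} and \ref{waves}). Then we cut the peaks down to the exact heights (Lemma \ref{prune}).

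Call a \emph{wave} a continuous $1$-periodic function that rises monotonically from $0$ to $1$ on $[0,\frac12]$ and falls monotonically to $0$ on $[\frac12,1]$. For $0<\theta\le1$ the function
$$
\Lambda_\theta(t)=\big(1-2\theta^{-1}\operatorname{dist}(t,\Z+\tfrac12)\big)_+
$$
is a wave. It is $2/\theta$-Lipschitz and positive on a fraction $\theta$ of the period. We average these waves over a parameter $x$, which corresponds to the layer $\one_{\{\xi>x\}}$ of $\xi$.

Assume for now that $A(1)<\infty$. On the set $\{x\ge0:G(x)>0\}$ define
$$
\sigma(x)=\bar\xi(G(x)),\qquad\mu(dx)=\frac{dx}{\sigma(x)} .
$$
Then $\sigma(x)\ge\max\{x,A(1)\}$. Also $G_u(x)^q\sigma(x)\le A(u)$, by the monotonicity of $A$ if $G(x)\le u$, and by that of $\bar\xi$ if $G(x)>u$. Splitting the integral which defines $A(u)$, we obtain for $0\le a\le x\le\infty$, $a<\infty$,
\begin{equation}\label{split}
A(u)\le au^q+\mu([a,x])A(u)+\int_x^\infty G(y)^q\,dy .
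\end{equation}
Let $J(a)=\{x\ge a:G(x)>0,\ \mu([a,x])\le\frac14\}$. If $a>0$ and $\mu(J(a))=\frac14$, then
$$
W_a=4\int_{J(a)}\Lambda_{(a/\sigma(x))^\beta}\,\mu(dx)
$$
is a wave. The next lemma shows that a random choice of $a$ does not overload any layer. It is in the spirit of the $K$-divisibility theorem \cite{BK}, which we do not use.

\begin{lema}\label{layers}
Let $\alpha\ge0$ be a random variable with $(4\alpha)^\beta\preceq\zeta$. Then $\mu(J(\alpha))=\frac14$ a.s., and whenever $G(x)>0$,
$$
\E\big[(\alpha/\sigma(x))^\beta\one_{\{x\in J(\alpha)\}}\big]\le2^{-\beta}G(x).
$$
\end{lema}

\begin{proof}
Suppose that $u=\PM(\alpha\ge a)>0$. By (\ref{zeta}),
\begin{equation}\label{al}
(4a)^\beta u\le\E\big[(4\alpha)^\beta\one_{\{\alpha\ge a\}}\big]\le A(u)^\beta,
\end{equation}
so $au^q\le A(u)/4$. Now (\ref{split}) with $x=\infty$ gives $\mu([a,\infty))\ge\frac34$, and hence $\mu(J(a))=\frac14$. Almost every value $a$ of $\alpha$ satisfies $\PM(\alpha\ge a)>0$, which proves the first claim.

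Given $x$, let $a$ be the least number in $[0,x]$ with $\mu([a,x])\le\frac14$. If $x\in J(\alpha)$ then $\alpha\ge a$, so we may assume that $u=\PM(\alpha\ge a)>0$. By (\ref{split}),
$$
A(u)\le2\int_x^\infty G(y)^q\,dy\le2A(G(x))=2\sigma(x)G(x)^q .
$$
Inserting this in the second inequality of (\ref{al}) proves the second claim.
\end{proof}

Write $[s,t]$ for the interval between $s$ and $t$, in either order, and put
$$
\rho_F(s,t)=F(s)+F(t)-2\min_{[s,t]}F .
$$
This is the distance in the tree of $F$. It dominates $|F(t)-F(s)|$ and is sublinear in $F$. For $\Lambda(t)=\Lambda_\theta(\nu t+v)$, $w=\theta/\nu$ and $h=|t-s|$ we have
\begin{equation}\label{tent}
\rho_\Lambda(s,t)\le2\min\{1,h/w\}\,\one_{\{\Lambda(s)+\Lambda(t)>0\}} .
\end{equation}

\begin{lema}\label{waves}
Let $K>0$, $d_0>0$ and $d_j=d_0R^{-j}$, $j\in\Z$. Let $\nu_j\ge0$ be random variables with $\nu_jd_j^\beta\preceq K^\beta\zeta$, and let $U_j$ be uniform modulo $1$ conditionally on $\nu_j$, when $\nu_j>0$. Put
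$$
\alpha_j=\frac{d_j\nu_j^q}{4K},\qquad Y_j(t)=d_jW_{\alpha_j}(\nu_jt+U_j),
$$
with $Y_j=0$ if $\nu_j=0$. Then for all real $s,t$
$$
\sum_j\rho_{Y_j}(s,t)\preceq128K|t-s|^q\xi .
$$
\end{lema}

\begin{proof}
Lemma \ref{layers} applies to each $\alpha_j$. The tents of $Y_j$ in the layer $x$ have width
$$
w_j(x)=\nu_j^{-1}\Big(\frac{\alpha_j}{\sigma(x)}\Big)^\beta=\Big(\frac{d_j}{4K\sigma(x)}\Big)^\beta .
$$
This width is not random, which is why the joint law of the $\nu_j$ does not matter. Since $4d_j/\sigma(x)=16Kw_j(x)^q$, inequality (\ref{tent}) gives
$$
\rho_{Y_j}(s,t)\le32K\int_{\{G>0\}}w_j(x)^q\min\{1,h/w_j(x)\}\,\one_{E_{j,x}}\,dx .
$$
Here $h=|t-s|$, and $E_{j,x}$ is the event that $\nu_j>0$, $x\in J(\alpha_j)$, and one of these tents is positive at $s$ or at $t$. Conditioning on $\nu_j$ and using Lemma \ref{layers}, we get $\PM(E_{j,x})\le2^{1-\beta}G(x)\le G(x)$. Thus $I_u(\one_{E_{j,x}})\le G_u(x)$. The $w_j(x)$ form a geometric sequence with ratio $R^{-\beta}$, so
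$$
\sum_jw_j(x)^q\min\{1,h/w_j(x)\}\le\frac{h^q}{1-R^{-1}}+\frac{h^q}{1-R^{1-\beta}}\le4h^q .
$$
Therefore $I_u(\sum_j\rho_{Y_j}(s,t))\le128Kh^q\int_0^\infty G_u=128Kh^qI_u(\xi)$.
\end{proof}

The third lemma is deterministic. We use the indicatrix formula \cite[Theorem 1]{Lo2}: $TV^c(F)$ is the integral over $z\in\mathbb R$ of the number of crossings of $[z,z+c]$ by $F$, in either direction. For an excursion it reads
\begin{equation}\label{ind}
TV^c(F)=2\int_0^\infty N_c(F,z)\,dz,
\end{equation}
where $N_c(F,z)$ is the number of components of $\{F>z\}$ on which the maximum of $F$ exceeds $z+c$. The numbers $L_n$ below are the lengths of the branches of the tree of $F$, known also as the lengths of its persistence bars \cite{Pi,Pe}.

\begin{lema}\label{prune}
For an excursion $F$ there are numbers $L_n\downarrow0$ with $TV^c(F)=2\sum_n(L_n-c)_+$ for all $c>0$. If $0\le\ell_n\le L_n$, then there is an excursion $g\le F$, depending measurably on $F$ and $(\ell_n)$, such that for all $s,t$ and $c>0$
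$$
|g(t)-g(s)|\le\rho_F(s,t),\qquad TV^c(g)=2\sum_n(\ell_n-c)_+ .
$$
\end{lema}

\begin{proof}
Put $F_0=F$. Let $L_n=\max F_{n-1}$, let $t_n$ be the first point where this maximum is attained, and set
$$
\phi_n(t)=\min_{[t,t_n]}F_{n-1},\qquad F_n=F_{n-1}-\phi_n .
$$
Both are excursions, $F_n(t_n)=0$, and $\phi_n$ is unimodal with maximum $L_n$ at $t_n$. Being a running minimum, $\phi_n$ is constant on each component of $\{F_n>0\}$. If $L_n>0$, then $O_n=\{\phi_n>0\}$ is a component of $\{F_{n-1}>0\}$. As the $F_n$ decrease, $\phi_1,\dots,\phi_{n-1}$ are constant on $O_n$, and $t_1,\dots,t_{n-1}\notin O_n$. So $F$ oscillates by at least $L_n$ on $[t_m,t_n]$ for every $m<n$. Uniform continuity forces $L_n\to0$, and $F=\sum_n\phi_n$ uniformly.

Let $v$ minimize $F$ on $[s,t]$. For $v'\in[s,t]$ we have $\phi_1(v')\ge\min\{F(v),\phi_1(v)\}=\phi_1(v)$, so $v$ minimizes $\phi_1$ there. It also minimizes $F_1$: either $F_1(v)=0$, or $\phi_1(v)<F(v)$ and then $\phi_1$ is constant on $[s,t]$. By induction $v$ minimizes every $\phi_n$ on $[s,t]$, and so $\sum_n\rho_{\phi_n}(s,t)=\rho_F(s,t)$.

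We keep only the top of each $\phi_n$. Let
$$
\psi_n=(\phi_n-L_n+\ell_n)_+,\qquad g_n=\psi_1+\dots+\psi_n,\qquad g=\lim_ng_n,
$$
with $g_0=0$. The convergence is uniform, $g\le F$, and $|g(t)-g(s)|\le\sum_n|\phi_n(t)-\phi_n(s)|\le\rho_F(s,t)$. All the operations used are Borel.

We claim that $TV^c(g_n)=TV^c(g_{n-1})+2(\ell_n-c)_+$. Assume $\ell_n>0$ and let $y$ be the constant value of $g_{n-1}$ on $O_n$. For $z\ge y$ the set $\{g_n>z\}$ is the disjoint union of $\{g_{n-1}>z\}$, where $g_n=g_{n-1}$, and of the open interval $\{\psi_n>z-y\}$. So $N_c$ grows by one if $z<y+\ell_n-c$, and otherwise does not change.

For $0\le z<y$ the sets $\{g_n>z\}$ and $\{g_{n-1}>z\}$ coincide. Let $m<n$ be the largest index with $\psi_m(t_n)>0$. On $[t_n,t_m]\subset O_m$ the function $g_{m-1}$ is constant and $\psi_m\ge\psi_m(t_n)$, so $g_{n-1}\ge g_m\ge g_m(t_n)=y$ there. Hence $t_m$ and $O_n$ lie in the same component of $\{g_{n-1}>z\}$. Since $\phi_m(t_n)+L_n\le F_{m-1}(t_n)\le L_m$, we also have
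$$
g_{n-1}(t_m)\ge g_m(t_m)=y+L_m-\phi_m(t_n)\ge y+\ell_n=\max_{O_n}g_n .
$$
Thus the maximum on this component does not change, and neither does $N_c$. The claim follows from (\ref{ind}).

If the oscillation of $g-g_n$ is at most $\delta<c$, then $TV^{c+\delta}(g_n)\le TV^c(g)\le TV^{c-\delta}(g_n)$ by (\ref{sub}). This gives the formula for $TV^c(g)$. The choice $\ell_n=L_n$ gives the one for $TV^c(F)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
For $j\in\Z$ put
$$
d_j=R^{-j},\qquad N_j=\#\{n:\ell_n>d_{j+1}/4\},\qquad\nu_j=4\sum_{i\le j}(9R)^{j-i}N_i .
$$
The $\nu_j$ are integers and vanish for all sufficiently negative $j$. They satisfy $\nu_j\ge4N_j$ and $\nu_jd_j\ge9\nu_{j-1}d_{j-1}$. Let $W^j$ be waves, to be chosen later, and put
$$
S_j(t)=d_jW^j(\nu_jt),\qquad S=\sum_jS_j .
$$
The restriction $F$ of $S$ to $[0,1]$ is an excursion. Let $L_n$ be given by Lemma \ref{prune}.

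We check that $L_n\ge\ell_n$. The sum $\sum_{i>j}S_i$ takes values in $[0,d_j/4]$. The sum $\sum_{i<j}S_i$ has total variation at most $2\sum_{i<j}\nu_id_i\le\nu_jd_j/4$. Moreover $TV^{d_j/2}(S_j)\ge\nu_jd_j$. Hence by (\ref{sub})
$$
TV^{d_j/4}(F)\ge\tfrac34\nu_jd_j,\qquad TV^{5d_j/4}(F)\le\tfrac14\nu_jd_j .
$$
The difference of the left sides is at most $2d_j\#\{n:L_n>d_j/4\}$, so at least $\nu_j/4\ge N_j$ of the $L_n$ exceed $d_j/4$. If $d_{j+1}/4<\ell_n\le d_j/4$, then $n\le N_j$, and therefore $L_n>d_j/4\ge\ell_n$.

Take $g$ from Lemma \ref{prune} and extend it by zero to $\mathbb R$. With $U$ uniform on $[0,1]$ and independent of $V$, define
$$
X(t)=g(2t-U),\qquad t\in[0,1].
$$
Then $X$ is an excursion and $TV^c(X)=TV^c(g)=2V(c)$ for all $c$. The inequality $|g(t)-g(s)|\le\rho_S(s,t)$ holds for all real $s,t$, because $0\le g\le S$ and $S(0)=S(1)=0$. So, with $Y_j(t)=S_j(t-U)$,
\begin{equation}\label{last}
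|X(t)-X(s)|\le\sum_j\rho_{Y_j}(2s,2t).
\end{equation}
Given $V$, the phase $U_j=-\nu_jU$ is uniform modulo $1$ when $\nu_j>0$. It remains to choose the waves.

Let $A(1)<\infty$. With $c=d_{j+1}/8$ we have $N_j\le V(c)/c$, so (\ref{hyp}) gives $N_jd_j^\beta\preceq(8R)^\beta\eps_q\zeta$. As $9R^{1-\beta}\le\frac12$,
$$
\nu_jd_j^\beta=4\sum_{i\le j}(9R^{1-\beta})^{j-i}N_id_i^\beta\preceq8(8R)^\beta\eps_q\zeta\le2^{-8\beta}\zeta .
$$
Take $W^j=W_{\alpha_j}$ as in Lemma \ref{waves}, with $K=2^{-8}$. That lemma and (\ref{last}) yield (\ref{class}).

Let $A(1)=\infty$. Then there are disjoint bounded intervals $J_{j,\nu}\subset[0,\infty)$, indexed by $j\in\Z$ and integers $\nu\ge1$, with $\int_{J_{j,\nu}}G(x)^q\,dx=8d_j\nu^q$. Take
$$
W^j=\frac1{8d_j\nu_j^q}\int_{J_{j,\nu_j}}G(x)^q\Lambda_{G(x)}\,dx .
$$
Each layer $x$ is now used for at most one $j$. Its tents have width $w=G(x)/\nu_j$ and enter $Y_j$ with weight $w^q\,dx/8$. By (\ref{tent}), the layer contributes to the right side of (\ref{last}) at most $\frac14(2|t-s|)^q\,dx$, and only on an event of probability at most $2G(x)$. Hence
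$$
I_u(|X(t)-X(s)|)\le\tfrac12|t-s|^q\int_0^\infty\min\{u,2G(x)\}\,dx\le|t-s|^qI_u(\xi).\qedhere
$$
\end{proof}

\section{The self-similar example}

The constant $\eps_q$ tends to zero as $q\to1$. The next example shows that Theorem \ref{upper} is nevertheless sharp up to a universal factor in $\xi$. It also shows that nothing is gained by assuming self-similarity and stationary increments, in which case (\ref{class}) concerns only the law of $X(1)$.

\begin{theo}\label{selfsim}
Suppose that $A(1)<\infty$. There is a continuous process $X(t)$, $t\ge0$, self-similar with index $q$ and with stationary increments, which satisfies (\ref{class}) and
$$
\liminf_{c\downarrow0}c^{\beta-1}TV^c(X)\ge10^{-4\beta}\zeta\qquad\text{a.s.}
$$
\end{theo}

\begin{proof}
Let $T$ and $U_j$, $j\in\Z$, be uniform on $[0,1]$, independent of each other and of $\zeta$. Put $K=72$, $d_j=R^{-j-T}$ and $\nu_j=K^\beta\zeta d_j^{-\beta}$, and define $Y_j$ as in Lemma \ref{waves}. All the $Y_j$ use the same wave, since $\alpha_j=\zeta^q/4$. Let
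$$
Y(t)=\sum_{j\in\Z}\big(Y_j(t)-Y_j(0)\big).
$$
Given $\zeta$ and $T$, the total variation of $Y_j$ on $[0,t]$ has mean $2t\nu_jd_j$, which is summable over $j\le0$. Also $\sum_{j>0}d_j<\infty$. So the series a.s.\ converges locally uniformly.

A time shift only translates the phases $U_j$, so $Y$ has stationary increments. Passing from $Y(t)$ to $b^{-q}Y(bt)$ replaces $T$ by $T+q\log_Rb$. After reducing modulo $1$ and relabelling the $U_j$ we see that the law is unchanged. Lemma \ref{waves}, applied for each value of $T$, gives $Y\in\CC(10^4\xi)$.

Let $\zeta>0$, and let $B<\infty$ be the sum of $TV^0(Y_i)$ over the $i$ with $\nu_i<1$. For the other $i$ we have $TV^0(Y_i)\le4\nu_id_i$, and $\nu_id_i$ grows with ratio at least $18$. If $\nu_j\ge2$, then $Y_j$ has at least $\nu_j$ complete rises or falls in $[0,1]$. So by (\ref{sub})
$$
TV^{d_j/4}(Y)\ge TV^{d_j/2}(Y_j)-\tfrac4{17}\nu_jd_j-B\ge\tfrac14\nu_jd_j-B .
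$$
By the minimality of $R$, $4(4R)^{\beta-1}\le72\cdot20^{\beta-1}\le K^\beta$. For $d_{j+1}/4<c\le d_j/4$ we conclude that $TV^c(Y)\ge c^{1-\beta}\zeta-B$. Take $X=10^{-4}Y$.
\end{proof}

\section{The moments and the almost sure growth}

If $A(1)<\infty$, Theorems \ref{upper} and \ref{selfsim} and Fatou's lemma give, for every $k\ge1$,
\begin{equation}\label{mom}
10^{-4\beta}\|\zeta\|_k\le\sup_{X\in\CC(\xi)}\ \sup_{c>0}\ c^{\beta-1}\|TV^c(X)\|_k\le16^\beta\|\zeta\|_k .
\end{equation}
For $k>1$, Minkowski's inequality yields $\|\bar\xi\|_{k\beta}\le\frac k{k-1}\|\xi\|_{k\beta}$; in particular $A(1)<\infty$ if $\xi\in L^{k\beta}$. Hence by (\ref{zeta}) and H\"older's inequality
\begin{equation}\label{norms}
\|\zeta\|_1=A(1)^\beta,\qquad
\|\xi\|_{k\beta}^\beta\le\|\zeta\|_k\le\Big(\frac k{k-1}\Big)^{\beta-1}\|\xi\|_{k\beta}^\beta\quad(k>1).
\end{equation}

We return to the setting of \cite{BL2}. Fix $k\ge1$, positive constants $p,C_1,C_2$, and a positive nonincreasing function $f$ on $[1,\infty)$. With $\Delta_{s,t}=|X(t)-X(s)|/|t-s|^q$, the assumptions made there are that for all $s\ne t$
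\begin{equation}\label{BL}
\|\Delta_{s,t}\|_k\le C_1k^p,\qquad
\Big\|\Big(\frac{\Delta_{s,t}}{C_2k^p}-x\Big)_+\Big\|_k\le f(x)\quad\text{for }x\ge1 .
\end{equation}

\begin{theo}\label{criterion}
Let $\kappa=k$ if $k>1$, and $\kappa=q$ if $k=1$. If
\begin{equation}\label{crit}
\int_1^\infty\big(x^{1/q-1}f(x)\big)^\kappa\,\frac{dx}x<\infty,
\end{equation}
then every c\`adl\`ag process satisfying (\ref{BL}) has $\|TV^c(X)\|_k\le D(C_2k^p)^{1/q}c^{1-1/q}$ for all $c>0$, where $D$ depends on $q$, $k$ and $f$. If the integral diverges, then some continuous process satisfies (\ref{BL}) and has $\|TV^c(X)\|_k=\infty$ for all $c>0$.
\end{theo}

\begin{proof}
Let $G$ be the right continuous version of the function equal to $1$ on $[0,1)$ and to $\min\{1,(f(x)/x)^k\}$ on $[1,\infty)$, and let $\xi$ have this tail. By Markov's inequality, (\ref{BL}) implies $X\in\CC(2C_2k^p\xi)$. Condition (\ref{crit}) gives $\E\xi^{k\beta}<\infty$ if $k>1$, and $A(1)<\infty$ if $k=1$. So the first part follows from (\ref{mom}) and (\ref{norms}).

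Suppose that the integral diverges, and put $f_m=\min\{f(2^m),2^{-m(\beta-1)}\}$ for $m\ge0$. Then $1\ge f_m\downarrow0$ and $\sum_m(2^{m(\beta-1)}f_m)^\kappa=\infty$. Let $\delta_m=f_m^k-f_{m+1}^k$, and now define $\xi$ by
$$
\PM(\xi=2^m)=2^{-mk}\delta_m,\qquad m\ge0,
$$
with the remaining mass at zero. We have $\|\xi\|_k\le1$ and $\E(\xi-x)_+^k\le\sum_{2^m>x}\delta_m\le f(x)^k$ for $x\ge1$. Thus $\min\{C_1,C_2\}k^pX$ satisfies (\ref{BL}) whenever $X\in\CC(\xi)$, and it suffices to find the example in $\CC(\xi)$.

Since $f_m^\kappa\le\sum_{l\ge m}\delta_l^{\kappa/k}$, changing the order of summation gives
$$
\sum_l2^{l(\beta-1)\kappa}\delta_l^{\kappa/k}=\infty .
$$
For $k>1$ this sum is $\E\xi^{k\beta}$. For $k=1$ it is at most $2A(1)$, because $G\ge2^{-l}\delta_l$ on $[2^{l-1},2^l)$. So either $A(1)=\infty$, or $A(1)<\infty$ and $\|\zeta\|_k=\infty$. In the first case apply Theorem \ref{converse} with $\E\ell_1=\infty$ and $\ell_2=0$. In the second case take $\ell_n=(\eps\zeta/n)^q$. Then
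$$
c\,\lfloor\eps\zeta(2c)^{-\beta}\rfloor\le V(c)\le\frac{\eps\zeta c^{1-\beta}}{\beta-1},
$$
so $\|V(c)\|_k=\infty$, and Theorem \ref{converse} applies with $\eps=(\beta-1)\eps_q$.
\end{proof}

For $f(x)=x^{-\gamma}$ the exact condition is $\gamma>1/q-1$, whatever the value of $p$. The growth condition in \cite{BL2} allows $\gamma>p(1/q-1)$. It is therefore stronger than necessary when $p>1$. When $p<1$ it is not sufficient: $f(x)=x^{1-1/q}$ gives a counterexample to \cite[Theorem 1]{BL2} as printed. The two concentration inequalities at the end of that paper are not affected. For $f(x)=x^{1-1/q}\log^{-\gamma}(ex)$ the exact condition is $\gamma>1/k$ if $k>1$, but $\gamma>1/q$ if $k=1$.

The next result concerns infinitely many levels together, so it needs the full strength of Theorem \ref{converse}.

\begin{coro}\label{test}
Suppose that $A(1)<\infty$. For numbers $b_j\ge1$, $j\ge1$, put
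$$
M(X)=\limsup_{j\to\infty}\frac{TV^{2^{-j}}(X)}{2^{j(\beta-1)}b_j^\beta}.
$$
If $\sum_j\PM(\bar\xi>b_j)<\infty$, then $M(X)\le16^\beta$ a.s.\ for every $X\in\CC(\xi)$. If the series diverges, then $M(X)\ge\eps$ a.s.\ for some continuous $X\in\CC(\xi)$, where $\eps>0$ depends only on $q$.
\end{coro}

\begin{proof}
If $Y\preceq\zeta$, then $Y^*(u)\le I_u(Y)/u\le\bar\xi(u)^\beta$. So the first part follows from Theorem \ref{upper} and the Borel--Cantelli lemma.

For the second part take independent events $E_j$ with $\PM(E_j)=\PM(\bar\xi>b_j)$. By (\ref{zeta}), $b_j^\beta\one_{E_j}\preceq\zeta$. Let the positive terms of $(\ell_n)$ consist of $\lfloor\eps(2^jb_j)^\beta\rfloor\one_{E_j}$ copies of $2^{1-j}$ for each $j$. Then
$$
V(c)\le2\eps\sum_{j:\,2^{1-j}>c}2^{j(\beta-1)}b_j^\beta\one_{E_j},
$$
so (\ref{hyp}) holds if $\eps$ is small in terms of $q$. For large $j$ we have $2V(2^{-j})\ge\eps2^{j(\beta-1)}b_j^\beta$ on $E_j$, and a.s.\ infinitely many $E_j$ occur. Apply Theorem \ref{converse}.
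\end{proof}

We end with the case where all the moments are controlled, as in \cite[Corollary 1]{BL2}.

\begin{coro}\label{all}
Let $p>0$, and let $\mathcal M$ be the class of c\`adl\`ag processes with $\|X(t)-X(s)\|_k\le k^p|t-s|^q$ for all $k\ge1$ and $s,t\in[0,1]$.
\begin{enumerate}
\item There is $C$ depending only on $p$ such that for all $k\ge1$
$$
C^{-1/q}(k/q)^{p/q}\le\sup_{X\in\mathcal M}\ \sup_{c>0}\ c^{1/q-1}\|TV^c(X)\|_k\le C^{1/q}(k/q)^{p/q}.
$$
\item There are $X\in\mathcal M$ and $D=D(p,q)$ such that for all $y>0$
$$
\liminf_{c\downarrow0}\PM\big(TV^c(X)>yc^{1-1/q}\big)\ge\exp(-Dy^{q/p}).
$$
\item The upper limit
$$
\limsup_{c\downarrow0}\frac{c^{1/q-1}TV^c(X)}{(\log\log(1/c))^{p/q}}
$$
is a.s.\ finite for every $X\in\mathcal M$, and a.s.\ positive for some $X\in\mathcal M$.
\end{enumerate}
\end{coro}

\begin{proof}
Let $\xi^*(u)=\log^p(1/u)$. For $m\ge1$ the norm $\|\xi\|_m$ is comparable with $m^p$, with constants depending on $p$. Hence $\CC(\xi/C')\subset\mathcal M$ for some $C'=C'(p)$. If $X\in\mathcal M$, H\"older's inequality with $k=\log(e/u)$ gives
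$$
I_u(\Delta_{s,t})\le u^{1-1/k}k^p\le eu\log^p(e/u)\le e^2I_{u/e}(\xi)\le e^2I_u(\xi),
$$
so $\mathcal M\subset\CC(e^2\xi)$. Now (1) follows from (\ref{mom}), (\ref{norms}) and $\|\xi\|_{k\beta}^\beta\le\|\zeta\|_k\le\|\zeta\|_{2k}$. Part (2) follows from Theorem \ref{selfsim}, Fatou's lemma and $\zeta\ge(\xi^*)^\beta$.

For (3) note that $\xi^*\le\bar\xi\le C''(1+\xi^*)$ with $C''=C''(p,q)$. So for $b_j=b\log^p(j+2)$ the series in Corollary \ref{test} diverges when $b=1$ and converges when $b$ is large. Monotonicity in $c$ takes care of the levels between dyadic ones.
\end{proof}

Thus the tail exponent $q/p$ in \cite[Corollary 1]{BL2} is optimal. Taking $p=1/2$ and $q=H$, we see that the exponent $2H$ obtained there for fractional Brownian motion cannot be improved by using only the upper bounds on the moments of its increments; we make no claim about that particular process. By (3), these bounds do not even imply that $\sup_cc^{1/q-1}TV^c(X)<\infty$ a.s., the path condition used in \cite{Lo1} to extend the Young integral.

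\end{document}
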